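# An Adaptive Global Optimization Algorithm and the Optimal Convergence Rate under the Wiener Measure in One and Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an adaptive algorithm for minimizing a Wiener sheet on $[0,1]^d$. Almost surely, its error after $n$ evaluations is at most $\exp(-(\gamma-o(1))n/\log n)$ with $\gamma=1/(2d)$. We prove that this constant is optimal if and only if $d\le2$. When arbitrary linear functionals may be observed, the optimal constant is $\pi^2/(8d)$ for every $d$. Function values attain that constant asymptotically as $d\to\infty$.

**Keywords:** global optimization, Wiener measure, Brownian sheet, convergence rate, lower bounds.

## 1. Introduction

A probability model for the objective function serves both to design optimization methods and to judge them (Kushner, 1962; Mockus, 1972; Žilinskas, 1985). For the Wiener process, the best nonadaptive methods have mean error of order $n^{-1/2}$ after $n$ evaluations (Ritter, 1990). Calvin (2011) gave an adaptive method whose error is at most $(cn)^{1/4}\exp(-\frac12\sqrt{cn})$ with probability tending to one. Suitably tuned, that method achieves any polynomial rate in $L_p$ (Calvin *et al.*, 2017). Grill *et al.* (2018) obtained accuracy $\epsilon$ with probability $1-\epsilon$ from an average of $O(\log^2(1/\epsilon))$ evaluations; see also Wu and Starr (2024). In the other direction, every method has mean error at least of order $\exp(-Cn/\log n)$ (Calvin, 2007).

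We improve the exponent $\sqrt n$ in the theorem of Calvin (2011) to $n/\log n$, with the best constant and with probability one. We also extend the theorem to several variables and to general linear observations. In three or more variables it turns out to be suboptimal to search one coordinate at a time.

Let $f$ be the continuous centered Gaussian field on $[0,1]^d$ with $Ef(s)f(t)=\prod_i\min(s_i,t_i)$, and let $M=\min f$. For $d=1$ this is the Wiener process. An algorithm makes $n$ observations, each chosen measurably from the earlier results, and returns a point $x_n$. Its error is
$$\Delta_n=f(x_n)-M.$$
Let $\gamma_d$ be the supremum of the $\gamma$ for which some sequence of algorithms using function values satisfies
$$P\big(\Delta_n\le e^{-\gamma n/\log n}\big)\to1 .$$
Define $\gamma_d^{\rm lin}$ in the same way, allowing any continuous linear functional of $f$ as an observation.

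Several ingredients come from earlier work. Counting evaluations by $\int(f-M+\epsilon)^{-2}$, and estimating this integral with a Bessel process, is due to Calvin (2011). Grill *et al.* (2018) counted nearly optimal dyadic points using meanders. Local approximation of the sheet by a sum of Wiener processes is a standard device (Dalang and Walsh, 1993; Dalang and Mountford, 2017). Lemma 6 draws on the eigenvalue argument of average-case approximation (Traub *et al.*, 1988), and on the interpretation of variances as electrical resistances (Lyons and Peres, 2016).

Section 2 presents the algorithm and the results. Section 3 analyzes its convergence, and Section 4 proves the lower bounds.

## 2. The Algorithm

We write $\|\cdot\|$ for the supremum norm and $b$ for a standard Brownian bridge. A *rule* is an operator
$$Ab=\sum_{\alpha=1}^{\nu}\phi_\alpha\sum_{j=1}^J b(s_{\alpha j}),\qquad \phi_\alpha\in C[0,1].$$
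Its constant is
$$\beta=\beta(A)=(\nu+1)\max_s\operatorname{Var}\big(b(s)-Ab(s)\big).$$
We use three kinds of rule.

- The *zero rule* has $\nu=0$ and $\beta=1/4$.
- The *pair rule* is $Ab(s)=\frac32\min(s,1-s,\frac13)\,(b(\frac13)+b(\frac23))$. Its residual variance is $s(1-s)-\frac32\min(s,1-s,\frac13)^2$, with maximum $1/10$. Thus $\beta=1/5$.
- There are rules with $\beta\le\pi^{-2}+\epsilon$ for any $\epsilon>0$. Indeed, the Fourier partial sum of order $K$ has residual variance $\sum_{k>K}(2\pi^2k^2)^{-1}\le(2\pi^2K)^{-1}$. It is a linear function of the integrals of $b$ against the $2K+1$ probability densities $1$, $1+\cos2\pi ks$, $1+\sin2\pi ks$. Each integral is an $L^2$ limit of averages of $J$ values as $J\to\infty$.

To define $A_Nb$, divide $[0,1]$ into $N$ equal blocks. On each block take the chord of $b$, and add $A$ applied to the difference between $b$ and that chord. This requires at most $(\nu+1)N$ *queries*, where a query is a single value or a sum of $J$ values.

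**The univariate search.** A *cell of level $j$* is a closed dyadic interval $I$ of length $2^{-j}$. For a function $B$ with $B(0)=0$, put
$$B_I(s)=2^{j/2}\big(B(\min I+2^{-j}s)-B(\min I)\big),\qquad b_I(s)=B_I(s)-sB_I(1).$$
The search of depth $m\ge3$ uses the parameters
$$\kappa=\log m,\quad \lambda=\kappa^{1/3},\quad \eta=\kappa^{-1/12},\quad m'=m+\lceil\sqrt m\rceil,\quad N(a)=\Big\lceil\frac{2\beta\kappa(1+8\eta)}{(\nu+1)a^2}\Big\rceil .$$
Evaluate $B(1)$ and declare $[0,1]$ active. For $j=0,\dots,m'-1$, let $M_j$ be the least value at an endpoint of an active cell of level $j$. For each such cell put
$$a_I=2^{j/2}\big(\min_{\partial I}B-M_j\big).\tag{1}$$
If $a_I>\lambda$, *test* the cell: compute $A_{N(a_I)}b_I$, and discard $I$ if this function has norm at most $\eta a_I/2$. Bisect every active cell that is not discarded, evaluating its midpoint and making its halves active. Finally, return a cell of level $m$ containing the best endpoint of the active cells of level $m'$.

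**Stages.** Let $Q=q+[0,r]^d$ be a dyadic cube of level $\ell$, so that $r=2^{-\ell}$, and suppose all $q_i>0$. Define
$$\sigma_i(q)=\prod_{j\ne i}q_j^{1/2},\qquad \varphi_i(s)=f(q+rse_i)-f(q),\qquad B_i^Q=\frac{\varphi_i}{\sigma_i(q)\sqrt r},$$
and define the remainder $D^Q$ by
$$f(q+rs)=f(q)+\sum_i\varphi_i(s_i)+D^Q(s),\qquad s\in[0,1]^d.\tag{2}$$

Put $m_k=3\lceil e^{\sqrt k}\rceil$, $\ell_1=0$ and $\ell_{k+1}=\ell_k+m_k$, so that $m_k=o(\ell_k)$. Stage $k$ receives a cube $Q$ of level $\ell_k$. It searches each edge process $B_i^Q$ for a cell of level $m_k$, and returns the subcube determined by these $d$ cells. If some $q_i=0$, it simply returns the subcube at $q$.

There are three versions of a stage. The last two compute as though $D^Q=0$. One evaluation of $f$ then gives any sum containing at most one term $\varphi_i(s_i)$ for each $i$.

*Version 1.* Fix a rule and run the $d$ searches of depth $m_k$ separately, with one observation per query. For the zero rule these observations are function values. For other rules they are linear functionals.

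*Version 2 (function values).* Fix a rule. Place the indices $1,\dots,d$ at distinct points of $\{1,\dots,\lceil\sqrt d\rceil\}^2$. At most $2J^2\lceil\sqrt d\rceil$ lines of slopes $1,\dots,J$ meet these points.

Advance each search of depth $m_k$ until it stops or needs a sum $\sum_j\varphi_i(s_{ij})$. Put $s_{ij}=0$ if it has stopped. For every line $\Lambda$, of slope $j$ say, spend one evaluation on
$$Z_\Lambda=\sum_{i\in\Lambda}\varphi_i(s_{ij}).$$
The lines $\Lambda_1,\dots,\Lambda_J$ through $i$ meet only at $i$. Hence one further evaluation gives
$$Z^i=\sum_{j}\ \sum_{i'\in\Lambda_j\setminus\{i\}}\varphi_{i'}(s_{i'j}),$$
and the required sum is $\sum_jZ_{\Lambda_j}-Z^i$. Answer all waiting searches in this way, and repeat.

*Version 3 (function values, $d\ge3$).* On each edge run three successive searches of depth $m_k/3$. The second and third act on the rescaled path in the cell just returned. The last search on edge 1 uses the pair rule, and all others use the zero rule.

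Run the last search on edge 1 together with the first searches on edges 2 and 3. When it needs $\varphi_1(s)+\varphi_1(s')$, advance the other two until they need test values $\varphi_2(u)$ and $\varphi_3(u')$. Evaluate
$$y_1=\varphi_1(s)+\varphi_2(u),\qquad y_2=\varphi_1(s')+\varphi_3(u'),\qquad y_3=\varphi_2(u)+\varphi_3(u'),$$
and answer the three queries by
$$y_1+y_2-y_3,\qquad \tfrac12(y_1-y_2+y_3),\qquad \tfrac12(y_2-y_1+y_3).\tag{3}$$
Once any of these three searches has stopped, answer the remaining queries by direct evaluation.

**Rounds.** In round $k=1,2,\dots$, let $h$ be the largest index with $4^{d\ell_h}\le k$. Evaluate $f$ on the grid of mesh $4^{-\ell_h}$ in $(0,1]^d$, and take a cube of level $\ell_h$ containing the best grid point. Apply stages $h,\dots,k$, and evaluate $f$ at the center of the final cube.

Observations are stored and never repeated. The point $x_n$ is the best point evaluated among the first $n$ observations. The algorithm does not need to know $n$.

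**Theorem 1.** *With probability one,*
$$\liminf_{n\to\infty}\frac{\log n}{n}\log\frac1{\Delta_n}\ge\frac1{2\theta},$$
*where $\theta=4\beta d$ in Version 1, $\theta=4\beta(d+2J^2\lceil\sqrt d\rceil)$ in Version 2, and $\theta=d-1/15$ in Version 3.*

**Theorem 2.** *If $\gamma>\pi^2/(8d)$, then $P(\Delta_n\le e^{-\gamma n/\log n})\to0$ uniformly over all algorithms using $n$ linear functionals. If $d\le2$ and the observations are function values, the same holds for every $\gamma>1/(2d)$.*

Substituting the rules listed above gives the following.

**Corollary.** *We have $\gamma_d^{\rm lin}=\pi^2/(8d)$ for all $d$, and*
$$\gamma_1=\frac12,\qquad\gamma_2=\frac14,\qquad \frac12<d\gamma_d\le\frac{\pi^2}8\quad(d\ge3),\qquad\lim_{d\to\infty}d\gamma_d=\frac{\pi^2}8 .$$

All limits in $n$ are taken with $d$ fixed. We do not determine the exact value of $\gamma_d$ for an individual $d\ge3$.

## 3. Convergence

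The positive constants $c,C$ may change from line to line and may depend on $d$ and the rule. We write $|\cdot|$ for Lebesgue measure and for the maximum norm on $\mathbb R^d$. Let $B$ be a Wiener process on $[0,1]$ with minimizer $\tau$, and let $R$ be a three-dimensional Bessel process started at 0.

The time $\tau$ has the arcsine law. Given $\tau$, the paths $B(\tau\pm\cdot)-B(\tau)$ are independent Brownian meanders (Denisov, 1984). A meander of duration $T$ has density $\sqrt{\pi T/2}/R(T)$ with respect to the law of $R$ on $[0,T]$ (Imhof, 1984). Since $ER(T)^{-2}=1/T$, this density has second moment $\pi/2$.

**Lemma 1.** *For $u,y,z>0$, $0<\epsilon<1/2$ and integers $j\ge0$:*

(a) $P\big(B(s)-B(\tau)\le y\text{ for some }s\text{ with }|s-\tau|\ge u\big)\le C(y/\sqrt u)^{1/2}$;

(b) $P\big(|\{s:B(s)-B(\tau)\le y\}|>zy^2\big)\le Ce^{-cz}$;

(c) $P\big(\int_0^1(B(s)-B(\tau)+\epsilon)^{-2}ds>4\log(1/\epsilon)+2+z\big)\le C\sqrt{\log(1/\epsilon)}/z$;

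(d) $P\big(\operatorname{dist}(\tau,2^{-j}\mathbb Z)\le\epsilon2^{-j}\big)\le C\sqrt\epsilon$.

*Proof.* For (a)–(c), treat the two sides of $\tau$ separately and apply the Cauchy–Schwarz inequality to the following estimates for $R$.

For (a), $P(\inf_{s\ge u}R(s)\le y)\le yER(u)^{-1}\le y/\sqrt u$.

For (b), the total time $R$ spends below 1 has the law of the exit time of a Wiener process from $[-1,1]$ (Ciesielski and Taylor, 1962). This has an exponential tail, and scaling gives the bound for general $y$.

For (c), $\int_0^1(R+\epsilon)^{-2}\le1+U$ with $U=\int_{\epsilon^2}^1R^{-2}$. If $W$ drives $R$, Itô's formula gives
$$U-2\log(1/\epsilon)=2\log R(1)-2\log\frac{R(\epsilon^2)}{\epsilon}-2\int_{\epsilon^2}^1\frac{dW}{R}.$$
The right side has second moment at most $C\log(1/\epsilon)$, so Chebyshev's inequality applies.

Finally, the arcsine law gives mass at most $C\sqrt\epsilon$ to any set of measure $2\epsilon$, which proves (d). ∎

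Put $g(m)=(\log2)\,m\log m$.

**Lemma 2.** *For each rule there are Borel sets $\mathcal E_m\subset C[0,1]$, with $P(B\notin\mathcal E_m)=O((\log m)^{-p})$ for every $p$, on which the following hold uniformly for the search of depth $m$:*

(a) *it returns the cell containing $\tau$;*

(b) *it makes $o(g(m))$ bisections;*

(c) *the sum of $(\nu+1)N(a_I)$ over its tests is at most $(4\beta+o(1))g(m)$.*

*These statements remain true if the answer to each test query is altered arbitrarily by at most $2^{-3m/4}$.*

*Proof.* Take $m$ large. Call an event negligible if its probability is $O(\kappa^{-p})$ for every $p$. The set $\mathcal E_m$ is obtained by removing the negligible events named below.

The alterations change the norm computed in a test by at most $C2^{m'/2-3m/4}\le\eta\lambda/4$. Thus a tested cell is discarded if its true norm $\|A_{N(a_I)}b_I\|$ is at most $\eta a_I/4$, and only if that norm is at most $\eta a_I$.

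Let $\bar M_j$ be the minimum of $B$ on the full grid of level $j$. Define $a_I$ for all cells by (1), with $\bar M_j$ in place of $M_j$. We show below that the two definitions agree on active cells. Let $\omega_I$ and $\omega$ be the oscillations of $B_I$ and $B$.

A standard Gaussian random walk stays above $-y$ for $i$ steps with probability at most $C(1+y)/\sqrt{i+1}$ (Lawler and Limic, 2010, Section 5.1). If $I=[i2^{-j},(i+1)2^{-j}]$ and $a_I\le z$, the two rescaled grid walks leaving $I$ stay above $-z-\omega_I$. These walks are independent of each other and of $B_I$. Also $\sum_i((i+1)(2^j-i))^{-1/2}\le C$. Hence, for nonnegative functionals $\Psi$ and $z$,
$$E\sum_{I\text{ of level }j}\Psi(B_I)1_{\{a_I\le z(B_I)\}}\le C\,E\big[\Psi(B)(1+z(B)+\omega)^2\big].\tag{4}$$

*Discarded cells.* The Borell–TIS inequality (Adler and Taylor, 2007), applied on each block, gives
$$P(\|b-A_Nb\|\ge y)\le N\exp\Big(-\frac{\nu+1}{2\beta}(y\sqrt N-C)_+^2\Big).$$
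For $N=N(a)$ and $y=(1-\eta)a$, this is at most $\kappa e^{-(1+2\eta)\kappa}$ when $\lambda<a\le\kappa$. It is at most $e^{-ca^2}$ when $a>\kappa$.

Given the grid values of level $j$, each $b_I$ is a standard bridge. By (4), the expected number of cells of that level with $a_I\le z$ is at most $C(1+z)^2$. Summing over $j<m'$, we find that outside an event of probability $C\kappa^3e^{-2\eta\kappa}$,
$$\|b_I-A_{N(a_I)}b_I\|<(1-\eta)a_I\quad\text{whenever }a_I>\lambda .$$

Suppose inductively that $M_i=\bar M_i$ for $i\le j$. A cell discarded at level $i\le j$ has $\|b_I\|<a_I$, so $B>\bar M_i\ge\bar M_{j+1}$ on it. The best grid point of level $j+1$ therefore belongs to an active cell of that level. This proves $M_j=\bar M_j$ for all $j\le m'$.

*Regular levels.* For $z\ge\lambda$, call a level *$z$-regular* if all its cells satisfy $\omega_I\le\eta^2\max(z,a_I)$. By (4) and the Gaussian tail of $\omega$, this fails with probability at most $C\kappa\exp(-c\eta^4z^2)$. Note that $\eta^4\kappa^2=\kappa^{5/3}$ and $\eta^4\lambda^2=\kappa^{1/3}$. By the union bound and Markov's inequality, outside a negligible event all levels $j\le m'$ are $\kappa$-regular, and all but $m\kappa^{-5}$ of them are $\lambda$-regular.

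At a $z$-regular level, the cell containing $\tau$ gives
$$2^{j/2}(\bar M_j-B(\tau))\le\omega_I-a_I\le\eta^2z.\tag{5}$$
Put $Z=B-B(\tau)+2^{-m'/2}$. On every cell of such a level,
$$2^{j/2}Z\le a_I+\omega_I+\eta^2z+1\le(1+3\eta^2)\max(z,a_I).\tag{6}$$
Moreover, every active cell with $a_I>z$ is discarded, because $\|A_Nb_I\|\le C\omega_I\le\eta a_I/4$.

By (5), the best final endpoint has value at most $B(\tau)+\kappa2^{-m'/2}$. By Lemma 1(a), it lies within $2^{-m}/m$ of $\tau$ outside a negligible event. Lemma 1(d) with $\epsilon=1/m$ now gives (a).

*Cost.* By Lemma 1(b),(c), outside a negligible event,
$$|\{Z\le2\kappa2^{-j/2}\}|\le\kappa^42^{-j}\quad(j\le m'),\qquad H:=\int_0^1Z^{-2}\le(2+o(1))m\log2.$$
By (6), at most $\kappa^4$ cells are bisected at any level. A test costs at most $C\kappa^{1/3}$, so a level costs at most $\kappa^5$. The levels that are not $\lambda$-regular therefore cost at most $m$ in all.

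The number of bisections at the other levels is at most
$$\sum_j2^j|\{Z\le2\lambda2^{-j/2}\}|\le8\lambda^2H=o(g(m)).$$
This proves (b), and shows that there are $o(g(m))$ tests.

The cells tested at $\lambda$-regular levels are all discarded, so they have disjoint interiors. By (6), each satisfies $a_I^{-2}\le(1+3\eta^2)^2\int_IZ^{-2}$. Their total cost is thus at most $(2\beta+o(1))\kappa H+o(g(m))$, which proves (c). ∎

We now turn to the sheet, writing $f(t)$ as the white noise mass of $[0,t]$. A continuous Gaussian process on a $\sigma$-compact metric space whose increments all have positive variance has, almost surely, at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). Since $M<0$, the sheet has a unique minimizer $t^*\in(0,1]^d$.

Given $f$ on a face $\{t_i=1\}$, the path perpendicular to that face through its minimizer is a nondegenerate Brownian bridge. It almost surely falls below its terminal value. Hence $t^*\in(0,1)^d$.

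For a fixed cube, the $B_i^Q$ are independent Wiener processes. Splitting $[0,q+rs]$ at $q$ gives
$$D^Q(s)=\sum_{S\subset\{1,\dots,d\},\ \#S\ge2}r^{\#S/2}\prod_{j\notin S}q_j^{1/2}\;W_S(s_S),\tag{7}$$
where the $W_S$ are standard sheets.

Let $Q_\ell$ be the cube of level $\ell$ with $t^*\in q+(0,r]^d$. Its edge processes $B_i^\ell$ are defined for all large $\ell$. They need not be Wiener processes, since the cube is random, but they inherit events of high probability.

**Lemma 3.** *Let $j_k\to\infty$ and let $E_k\subset C[0,1]$ be Borel sets. If $P(B\in E_k)\to0$, then $P(B_i^{j_k}\in E_k)\to0$. If $\sum_kP(B\in E_k)^{1/2}<\infty$, then almost surely $B_i^{j_k}\in E_k$ for only finitely many $k$.*

*Proof.* It suffices to show, for $a>0$ and $r=2^{-\ell}\le a/2$, that
$$P\big(t^*\in[a,1-a]^d,\ B_i^\ell\in E\big)\le C_aP(B\in E)^{1/2}.\tag{8}$$
Fix a cube $Q$ meeting $[a,1-a]^d$. Let $\mathcal G$ be generated by the noise in $[0,q+r\mathbf 1]\setminus[0,q]$. Both $B_i^Q$ and $\Omega=\max_Q|f-f(q)|$ are $\mathcal G$-measurable. By (2) and (7), $E\Omega^p\le C_pr^{p/2}$ for every $p$. If $t^*\in Q$, then $f\ge f(q)-\Omega$ everywhere.

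The $d$ forward paths $f(q+(r+u)e_j)-f(q+re_j)$, $0\le u\le a/2$, are independent of each other, of $\mathcal G$, and of the noise in $[0,q]$. Each stays above $-2\Omega$ with conditional probability at most $C_a\Omega$.

The $d$ backward paths $s\mapsto f(q-(1-s)q_je_j)$, $0\le s\le1$, are independent of $\mathcal G$. After subtracting $sf(q)$, they are uncorrelated with each other and with $f(q)$. Given $f(q)=y$, they are therefore independent bridges from 0 to $y$, with variance parameter $\prod_jq_j$. By the reflection principle, each stays above $y-\Omega$ with probability at most $C_a\Omega(\Omega+|y|)$.

Consequently
$$P(t^*\in Q\mid\mathcal G)\le C_a\Omega^{2d}(1+\Omega)^d.$$
The Cauchy–Schwarz inequality gives $P(t^*\in Q,\ B_i^Q\in E)\le C_ar^dP(B\in E)^{1/2}$. Summing over at most $r^{-d}$ cubes proves (8). ∎

Let $\tau_i^\ell$ be the minimizer of $B_i^\ell$, and put $p_\ell=q+r(\tau_1^\ell,\dots,\tau_d^\ell)\in Q_\ell$.

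**Lemma 4.** *Almost surely, for all large $\ell$ and $r=2^{-\ell}$,*
$$\|D^{Q_\ell}\|\le\ell r,\qquad|t^*-p_\ell|\le r^{3/2},\qquad\operatorname{dist}(t^*,\partial Q_\ell)\ge\ell^{-6}r.$$
*Moreover, $f(t)-M\ge|t-t^*|^{1/2+o(1)}$ as $t\to t^*$.*

*Proof.* By (7), $P(\|D^Q\|>\ell r)\le Ce^{-c\ell^2}$. This is summable over all cubes and levels, which gives the first bound.

Apply Lemma 3 to Lemma 1(a),(d). For all large $\ell$ we obtain $\tau_i^\ell\in[\ell^{-5},1-\ell^{-5}]$ and, for both $u=r^{1/2}$ and $u=\ell^{-7}$,
$$B_i^\ell(s)-B_i^\ell(\tau_i^\ell)\ge\ell^{-5}\sqrt u\quad\text{whenever }|s-\tau_i^\ell|\ge u.$$
Since $\sigma_i(q)\to\sigma_i(t^*)>0$, equation (2) gives
$$f(t)-f(p_\ell)\ge\ell^{-6}\sqrt{ru}\quad\text{for }t\in Q_\ell\text{ with }|t-p_\ell|\ge ru.$$
The first value of $u$ gives the second bound, and the third follows. The second value gives $f(t)-M\ge\ell^{-10}\sqrt r$ for $2\ell^{-7}r\le|t-t^*|\le\ell^{-6}r$. These annuli cover a punctured neighborhood of $t^*$. ∎

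The sheet is almost surely Hölder continuous of every order below $1/2$. Also, by Lemma 4 and the uniqueness of $t^*$, almost surely as $\epsilon\to0$,
$$f(x)\le M+\epsilon\quad\Longrightarrow\quad|x-t^*|\le\epsilon^{2-o(1)}.\tag{9}$$

**Lemma 5.** *Almost surely, for all large $k$, stage $k$ applied to $Q_{\ell_k}$ returns $Q_{\ell_{k+1}}$ and makes at most $(\theta+o(1))g(m_k)$ observations.*

*Proof.* Write $\ell=\ell_k$. By Lemmas 1(d) and 3, $p_\ell$ is eventually at distance at least $k^{-5}2^{-\ell_{k+1}}>2^{-3\ell/2}$ from the boundary of its cube of level $\ell_{k+1}$. By Lemma 4 that cube is $Q_{\ell_{k+1}}$. So the output is correct if every search is correct.

Since $\log m_k\sim\sqrt k$, Lemma 3 shows that eventually all $B_i^\ell\in\mathcal E_{m_k}$. Lemma 2 then settles Version 1.

In Version 2, the remainder alters a sum of values of $B_i^\ell$ by at most $(J+1)\ell2^{-\ell/2}/\sigma_i(q)$. This is eventually below $2^{-3m_k/4}$, so Lemma 2 applies. Each query costs one evaluation, and each batch costs at most $2J^2\lceil\sqrt d\rceil$ more. The number of batches is at most the largest number of queries in one search. This gives the stated bound.

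In Version 3 put $m=m_k/3$. For a Wiener process, the cell $I$ of a given level that contains $\tau$ has $a_I\le\omega_I$. By (4) and the Cauchy–Schwarz inequality,
$$P(B_I\in E)\le CP(B\in E)^{1/2}.$$
Combine this with Lemma 3, for the cells of levels $0$, $m$ and $2m$ containing $\tau_i^\ell$. Eventually all the corresponding rescaled paths belong to $\mathcal E_m$ for both rules, and have oscillation at most $m$.

Apart from the remainder, the first answer in (3) is exact, and the other two have error $|\varphi_1(s)-\varphi_1(s')|/2$. In the units of the searches that receive them, these errors are $O(m2^{-m})$. The remainder contributes $O(2^m\ell2^{-\ell/2})$. Lemma 2 therefore applies to all $3d$ searches.

We count evaluations in units of $g(m)$, up to $o(1)$. A search with the zero rule makes at most 1 unit of queries. The search with the pair rule makes at most $4/5$ units, including at most $2/5$ units of sums.

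If all sums are answered by (3), the three coupled searches cost at most $14/5$. Otherwise one of the two partners has stopped after at most $2/5$ units, and the unmatched sums add at most $2/5$. The total is then at most $2/5+1+4/5+2/5<14/5$. In either case the stage costs at most
$$(3d-1/5+o(1))g(m)=(d-1/15+o(1))g(m_k).\qquad∎$$

We can now prove Theorem 1. By Hölder continuity and (9), the best grid point in round $k$ lies within $2^{-(2-o(1))\ell_h}$ of $t^*$. Since $h\to\infty$, Lemma 4 shows that all sufficiently late rounds start from $Q_{\ell_h}$. By Lemma 5 they visit only the cubes $Q_{\ell_j}$, so repeated stages need no new observations.

Through round $k$, the grids and cube centers account for at most $2k$ evaluations. The early rounds have finite cost. The number of observations through round $k$ is therefore at most
$$O(1)+2k+(\theta+o(1))\sum_{j\le k}g(m_j)\le(\theta+o(1))g(\ell_{k+1}).$$
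The error at that time is at most $2^{-(1/2-o(1))\ell_{k+1}}$. Since $\ell_{k+1}/\ell_k\to1$, the first $n$ observations complete a round with $\ell_{k+1}\log2\ge(1-o(1))n/(\theta\log n)$. Theorem 1 follows. ∎

## 4. Optimality

The two constants in Theorem 2 come from a limit on how much $n$ observations can reduce variance.

**Lemma 6.** *Let $b_1,\dots,b_k$ be independent Brownian bridges of durations $h_1,\dots,h_k$. Let $V_\alpha$ be the maximum over time of the conditional variance of $b_\alpha$, given $n$ fixed continuous linear functionals of $(b_1,\dots,b_k)$. Then*
$$\beta\sum_\alpha\frac{h_\alpha}{V_\alpha}\le n+2k$$
*with $\beta=\pi^{-2}$. If every functional has the form $b_\alpha(s)-b_{\alpha'}(s')$, the inequality holds with $\beta=1/4$.*

*Proof.* The covariance of $b_\alpha$ has eigenvalues $(h_\alpha/\pi j)^2$, $j\ge1$. Let $1-p_{\alpha j}$ be the conditional variance of the corresponding standardized coefficient, and put $n_\alpha=\sum_jp_{\alpha j}$. Then $0\le p_{\alpha j}\le1$. Also $\sum_\alpha n_\alpha\le n$, since conditional expectation acts on these orthonormal variables as a projection of rank at most $n$. Integrating the conditional variance gives
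$$h_\alpha V_\alpha\ge\frac{h_\alpha^2}{\pi^2}\sum_j\frac{1-p_{\alpha j}}{j^2}\ge\frac{h_\alpha^2}{\pi^2}\sum_{j>\lceil n_\alpha\rceil}\frac1{j^2}\ge\frac{h_\alpha^2}{\pi^2(n_\alpha+2)}.$$
This proves the first statement.

For the second, lay the time intervals end to end. The conditional covariance $G$ is then that of a Wiener process given $n+k$ increments. It is the reproducing kernel of the space $\mathcal H$, with squared norm $\int u'^2$, of functions that vanish at 0 and for which those increments are zero. Explicitly,
$$G(y,z)=\min(y,z)-\Phi(y)\cdot\Phi(z),$$
where the components of $\Phi'$ are at most $n+k$ orthonormal step functions. Thus $v(x)=G(x,x)$ is continuous and piecewise quadratic, and it is positive between the knots. With $v''$ denoting the second derivative between knots,
$$-\frac12\int v''=\int\Phi'\cdot\Phi'\le n+k.\tag{10}$$
This is a form of Foster's identity for electrical networks. We need two further properties of $v$.

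First, $G(x,\cdot)$ is the unique function of least norm in $\mathcal H$ with value $v(x)$ at $x$. Truncation to $[0,v(x)]$ preserves $\mathcal H$ and does not increase the norm, so
$$0\le G(x,\cdot)\le v(x).\tag{11}$$
The downward slopes of $G(x,\cdot)$ on the two sides of $x$ are therefore nonnegative. They equal $\iota_\pm=(1\mp v'(x\pm))/2$. If $v(x)=0$, both vanish. Otherwise, for small $\epsilon>0$, apply the reproducing property to $u=(G(x,\cdot)-v(x)+\epsilon)_+$. It gives
$$\epsilon=u(x)=\int u'^2\ge\epsilon(\iota_++\iota_-).$$
Hence $|v'|\le1$, and every jump of $v'$ is upward.

Second, suppose $x$ is not a knot. The kernel $G(y,z)-G(y,x)G(x,z)/v(x)$ belongs to the space with the extra constraint $u(x)=u(0)$. By (11) for that space, it is nonnegative. For small $\epsilon$ we have
$$G(x,x\pm\epsilon)=v-\epsilon(1\mp v')/2,\qquad G(x-\epsilon,x+\epsilon)=v-\epsilon-\epsilon^2v''/2.$$
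Taking $y=x-\epsilon$ and $z=x+\epsilon$ yields
$$v'^2-2vv''\ge1.\tag{12}$$

On the interval of $b_\alpha$, fix $V>V_\alpha$ and put
$$w=\sqrt{1-v/V},\qquad\psi=\operatorname{sgn}(v')\,(|v'|-w)_+ .$$
Where $|v'|>w$, we have
$$\psi'=v''+\frac{|v'|}{2Vw}\ge v''+\frac1{2V}.$$
Where $|v'|\le w$, we have $\psi'=0$ almost everywhere, and (12) gives $v''+1/(2V)\le0$. So $\psi'\ge v''+1/(2V)$ almost everywhere.

The function $\psi$ is Lipschitz between knots and jumps only upward. It vanishes at both ends of the interval, where $w=1$. Thus $\int\psi'\le0$, and so $h_\alpha/(4V)\le-\frac12\int v''$ over this interval. Let $V\downarrow V_\alpha$, sum over $\alpha$, and use (10). ∎

Next we describe the sheet as seen from a nearly optimal point. For an integer $K\ge1$ put
$$I_j=[2^{-(j+1)/K},2^{-j/K}],\qquad F_j(X)=\min\Big\{1,\frac{|I_j|}{\max_{I_j}X^2}\Big\},\qquad\mu_K=EF_0(R).$$
Set $F_j(X)=0$ if $X$ is not defined on all of $I_j$. Fatou's lemma and $ER(1)^{-2}=1$ give $\liminf_KK\mu_K\ge\log2$. Fix $0<\delta<1/2$, and then fix $K$ with $K\mu_K>(1-\delta)\log2$. Constants may now depend on $\delta$ and $K$.

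For $x\in(0,1)^d$ and each of the $2d$ directions $e=\pm e_i$, define
$$X_e^x(u)=\frac{f(x+ue)-f(x)}{\sigma_i(x)}.$$
Given a large $L$, put $T=\lfloor2(1-\delta)KL/\log2\rfloor$ and $\mathcal J=\{j:\sqrt T<j\le T\}$. Call $x$ *typical* if $x\in[1/L,1-1/L]^d$, every $X_e^x$ is positive on $\bigcup_{j\in\mathcal J}I_j$, and
$$\sum_e\sum_{j\in\mathcal J}F_j(X_e^x)\ge4d(1-\delta)^2L.\tag{13}$$

**Lemma 7.** *With probability tending to one as $L\to\infty$, every $x$ with $f(x)\le M+e^{-L}$ is typical.*

*Proof.* The sequence $F_j(R)$ is stationary by scaling, and ergodic by Blumenthal's zero–one law. Its averages therefore converge almost surely to $\mu_K$. By absolute continuity, so do the averages of $F_j(B(\tau\pm\cdot)-B(\tau))$.

Consider a block of indices $S<j\le1.1S$. Put $\ell=\lfloor S/(1.2K)\rfloor$ and $r=2^{-\ell}$. For large $S$ the intervals of the block lie in $[r^{1.4},r^{1.1}]$. On this range, (2), Lemma 4 and Hölder continuity give
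$$\sigma_i(t^*)X_e^{t^*}(u)=\sigma_i(q)\sqrt r\,\big(B_i^\ell(\tau_i^\ell\pm u/r)-B_i^\ell(\tau_i^\ell)\big)+O(r^{0.74}).$$
The left side is eventually at least $r^{0.71}$. Hence, almost surely and uniformly over the block,
$$F_j(X_e^{t^*})-F_{j-K\ell}\big(B_i^\ell(\tau_i^\ell\pm\cdot)-B_i^\ell(\tau_i^\ell)\big)\to0.$$
By Lemma 3, the average of $F_j(X_e^{t^*})$ over the block tends to $\mu_K$ in probability. A bounded number of disjoint blocks covers all but an arbitrarily small fraction of $\mathcal J$, and $0\le F_j\le1$. Therefore
$$\frac1T\sum_{j\in\mathcal J}F_j(X_e^{t^*})\xrightarrow{P}\mu_K.$$

Now let $f(x)\le M+e^{-L}$. By (9) and Hölder continuity, the numerators of $X_e^x$ and $X_e^{t^*}$ differ by at most $e^{-(1-o(1))L}$. On $\bigcup_{j\in\mathcal J}I_j$, Lemma 4 gives $X_e^{t^*}\ge e^{-(1-\delta+o(1))L}$. Thus $X_e^x/X_e^{t^*}\to1$ there, uniformly in $x$. The lemma follows because $\lim 2dT\mu_K/L>4d(1-\delta)^2$. ∎

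We now prove Theorem 2. Let $\beta=1/4$ for function values with $d\le2$, and let $\beta=\pi^{-2}$ otherwise. Fix $\gamma>1/(8\beta d)$, and choose $\delta$ so small that
$$\frac1{2\beta\gamma(1-2\delta)^2}<4d(1-\delta)^2.\tag{14}$$
Put $\kappa=\log n$ and $L=\gamma n/\kappa$. By Lemma 7, it suffices to show that the conditional probability that $x_n$ is typical tends to zero, uniformly over algorithms and observed data.

Given adaptively obtained data, $f$ has the same Gaussian conditional law as if the functionals used had been fixed in advance (Traub *et al.*, 1988, Chapter 6). We may therefore regard the functionals and the point $x=x_n\in[1/L,1-1/L]^d$ as fixed. Let $V_{ej}$ be the maximum conditional variance of $X_e^x$ on $I_j$, attained at $u_{ej}$. We first show that
$$\sum_e\sum_{j\in\mathcal J}\frac{|I_j|}{V_{ej}}\le(1+o(1))\frac n\beta.\tag{15}$$

Put $q=x-2^{-\sqrt T/K}\mathbf 1$, so that $\sigma_i(q)/\sigma_i(x)\to1$ uniformly. On each segment $x_i\pm I_j$ with $j\in\mathcal J$, let $Y_i$ be the difference between $s\mapsto f(q+(s-q_i)e_i)$ and its chord. Put $Y_i=0$ elsewhere. After linear time changes, these pieces are independent bridges of durations $\sigma_i(q)^2|I_j|$. Computing covariances gives
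$$f(t)=\sum_iw_i(t)Y_i(t_i)+f^\circ(t),\qquad w_i(t)=\prod_{j\ne i}\frac{\min(t_j,q_j)}{q_j},$$
with $f^\circ$ independent of $Y=(Y_1,\dots,Y_d)$.

Conditioning also on $f^\circ$ can only decrease variances. The observations then become $n$ linear functionals of $Y$, and $\sigma_i(x)X_e^x(u)$ becomes $Y_i(x_i\pm u)$ plus a known quantity.

If $d=1$, a function value becomes a value of $Y_1$. If $d=2$, it becomes a multiple of $Y_1(t_1)+Y_2(t_2)$: indeed $w_1(t)\ne1$ forces $Y_2(t_2)=0$, and symmetrically. Change the sign of $Y_2$, and represent a zero term by an endpoint of a bridge. Each function value is then determined by a difference of the form in Lemma 6. There are at most $2dT=o(n)$ bridges, so that lemma gives (15) in all cases.

Call a pair $(e,j)$ *resolved* if $V_{ej}<|I_j|/\kappa^2$. By (15) there are $O(n/\kappa^2)=o(L)$ resolved pairs. Call any other pair *low* if the conditional mean of $X_e^x(u_{ej})$ is at most $(1-\delta)\sqrt{2\kappa V_{ej}}$, and *high* otherwise.

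*Suppose there are at least $T/\kappa$ low pairs.* At least $T/(2d\kappa)$ of them share a direction $e$. The prior covariances of the variables $X_e^x(u_{ej})/\sqrt{|I_j|}$ are at most $C2^{-|j-j'|/(2K)}$. Their covariance matrix therefore has operator norm at most $C$, both before and after conditioning.

Consequently the conditional correlation matrix $\Sigma$ of these low pairs has operator norm at most $C\kappa^2$, and
$$\sum_{j'}\Sigma_{jj'}^2=(\Sigma^2)_{jj}\le C\kappa^2.$$
Each row has at most $C\kappa^4$ entries above $1/\kappa$. Greedy selection gives $k\ge cT/\kappa^5=n^{1-o(1)}$ low pairs whose mutual correlations are at most $1/\kappa$.

By Slepian's inequality (Adler and Taylor, 2007), the conditional probability that all the selected $X_e^x(u_{ej})$ are positive is at most
$$P\Big(\sqrt{1-1/\kappa}\,\max_{1\le j\le k}U_j+U_0/\sqrt\kappa\le(1-\delta)\sqrt{2\kappa}\Big),$$
where the $U_j$ are independent standard normal variables. This tends to zero because $\log k\sim\kappa$.

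*Suppose there are fewer than $T/\kappa$ low pairs.* Each high pair satisfies
$$X_e^x(u_{ej})\ge(1-2\delta)\sqrt{2\kappa V_{ej}}$$
except with conditional probability at most $n^{-\delta^2}$. By Markov's inequality, there are at most $T/\kappa$ exceptions with conditional probability at least $1-2d\kappa n^{-\delta^2}$. On that event, $F_j\le1$ and (15) give
$$\sum_{e,j}F_j(X_e^x)\le o(L)+\frac1{2\kappa(1-2\delta)^2}\sum_{e,j}\frac{|I_j|}{V_{ej}}\le\Big(\frac1{2\beta\gamma(1-2\delta)^2}+o(1)\Big)L.$$
By (14), this contradicts (13) for large $n$.

In both cases $x_n$ is typical with conditional probability tending to zero uniformly. Theorem 2 follows. ∎
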